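# Following the Leader: A Simple Proof of the Margin Bound for Voting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schapire, Freund, Bartlett and Lee bounded the generalization error of a weighted vote by the fraction of training examples with small margin, plus a term that does not depend on the number of voters. We prove their bound, for finite base classes and for classes of finite VC-dimension, by counting the mistakes of one on-line rule. The rule predicts with the vote that has had the fewest small margins so far, among the votes whose true error is large. The proof rests on the observation that a new example can unseat this leader only in favor of a vote with a larger margin on that example. We use no approximating class, ghost sample, surrogate loss, contraction inequality or bounded-differences inequality. The only results taken from elsewhere are Hoeffding's lemma and Sauer's lemma. The bound obtained has explicit constants and is slightly stronger than the original.

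## 1 Introduction

Methods such as boosting and bagging predict by taking a weighted vote over many *base classifiers*. When there are two labels, the *margin* of an example is the share of the weight cast for its correct label minus the share cast against it. Schapire, Freund, Bartlett and Lee [17], building on work of Bartlett [2], proved that a vote with large margins on most training examples has low generalization error, however many classifiers take part. Our aim is to reach this result with as little machinery as possible.

Two proofs are in common use, and both appear in the book of Schapire and Freund [16]. The original one replaces a vote by a small random committee of its members. It proves uniform convergence over all committees and then transfers the conclusion back to the vote. The second, which is the simplest we know of, is due to Koltchinskii and Panchenko [9]. It replaces the error count by a Lipschitz loss and applies three general theorems in turn: the bounded-differences, symmetrization and contraction inequalities.

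We argue differently. Call a vote *bad* if its generalization error is at least $p$. We want to show that every bad vote has margin at most $\theta$ on nearly $pm$ of the $m$ training examples. Go through the examples in random order, and predict each label with the *leader*, the bad vote with the fewest small margins so far. The leader is always bad, so it makes about $pm$ mistakes or more.

After a mistake, one of two things happens. Either the leader keeps its place, and the smallest count of small margins goes up by one. Or it is replaced by a vote whose margin on the current example is larger by more than $\theta$. The second case must be rare, since otherwise leaders would have noticeably larger *average* margins on past examples than on future ones. An average margin is linear in the weights, so a vote can show such a difference only if a single base classifier does. Most mistakes are therefore of the first kind, and even the best bad vote ends with nearly $pm$ small margins.

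Section 2 turns this into a proof. In Section 3, we compare it with the earlier proofs, and in Section 4, we identify the ideas that it borrows from on-line learning.

## 2 Generalization Error from a Mistake Bound

Let $\mathcal H$ be a set of base classifiers $h:X\to\{-1,+1\}$, and let $\mathcal C$ be the set of their finite convex combinations, which we call *votes*. For an example $z=(x,y)$ with $y\in\{-1,+1\}$, we abbreviate the margin $yf(x)$ to $f(z)$. The training set $S$ consists of $m$ independent examples from a distribution $\mathcal D$. We write $\mathbf P_{\mathcal D}$ and $\mathbf P_S$ for probabilities over an example drawn from $\mathcal D$ and drawn uniformly from $S$. As in [17], we take measurability for granted in the main text; Appendix A treats it rigorously.

Let $\Pi$ be the largest number of ways in which $\mathcal H$ can label $m$ instances, and put

$$R \doteq 2+\sqrt{32\,m\ln\Pi}.$$

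**Theorem 1** *Let $0<\delta<1$. Except on a set of training sets of probability at most $\delta$, the following holds simultaneously for all $f\in\mathcal C$ and $\theta>0$:*

$$\mathbf P_{\mathcal D}[yf(x)\le 0]\;\le\;\mathbf P_S[yf(x)\le\theta]+\frac{R}{\theta m}+\sqrt{\frac{\ln(m^2/\delta)}{2m}}+\frac2m. \tag{1}$$

Both main theorems of [17] follow by substituting a bound on $\Pi$, as we check in Section 2.3.

Our probabilistic tool is Hoeffding's lemma [5]. It states that if $\xi$ takes values in an interval of length $c$, then $\mathbf E\,e^{\lambda(\xi-\mathbf E\xi)}\le e^{\lambda^2c^2/8}$ for all real $\lambda$. A standard consequence,¹ also found in [5], is that the average $A$ of $j<m$ draws without replacement from $m$ numbers in $[-1,1]$ satisfies

$$\mathbf E\,e^{\lambda(A-\mathbf EA)}\le e^{\lambda^2/(2j)}\qquad\text{for all real }\lambda. \tag{2}$$

> ¹ Reveal the draws one at a time. Given the earlier draws, the conditional expectation of $A$ after the $i$th draw is an affine function of that draw, with slope $\frac1j\cdot\frac{m-j}{m-i}\le\frac1j$. Apply Hoeffding's lemma $j$ times with $c=2/j$.

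### 2.1 The mistakes of the leader

Fix $\theta>0$ and a nonempty set $\mathcal F\subseteq\mathcal C$. For a sequence of examples $z_1,\dots,z_m$ and for $0\le t\le m$, let

$$M_t \doteq \min_{f\in\mathcal F}\,\bigl|\{i\le t: f(z_i)\le\theta\}\bigr|.$$

The *leader* $f_t$ is the vote attaining this minimum, with ties broken by a fixed well-ordering of $\mathcal F$. It depends on $z_1,\dots,z_t$ but not on their order. We define the number of *mistakes* $K$ and the total *gain* $G$ by

$$K\doteq\sum_{t=1}^m \mathbf 1[f_{t-1}(z_t)\le 0],\qquad G\doteq\sum_{t=1}^m\bigl(f_t(z_t)-f_{t-1}(z_t)\bigr).$$

**Lemma 2** *For every sequence of examples, $K\le M_m+G/\theta$.*

**Proof:** Since $M_0=0$, it suffices to show that, for each $t$,

$$\mathbf 1[f_{t-1}(z_t)\le 0]\;\le\;(M_t-M_{t-1})+\frac{f_t(z_t)-f_{t-1}(z_t)}{\theta}.$$

If $f_t=f_{t-1}$, the right side equals $\mathbf 1[f_{t-1}(z_t)\le\theta]$, and the inequality holds.

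Otherwise $f_t$ has just overtaken $f_{t-1}$. So $z_t$ added to the count of $f_{t-1}$ and not to that of $f_t$, which means that $f_{t-1}(z_t)\le\theta<f_t(z_t)$. The fraction is then positive, and it exceeds $1$ if $f_{t-1}(z_t)\le0$. As $M_t\ge M_{t-1}$, the inequality holds again. ∎

**Lemma 3** *If $z_1,\dots,z_m$ is a uniformly random ordering of a fixed list of examples, then $\mathbf E\,G\le R$.*

**Proof:** Grouping the terms of $G$ by leader, and using $f_m(z_m)-f_0(z_1)\le2$, we get

$$G\le 2+\sum_{t=1}^{m-1}\bigl(f_t(z_t)-f_t(z_{t+1})\bigr).$$

Fix $1\le t<m$. Let $A(f)$, $B(f)$ and $\mu(f)$ be the average margins of $f$ on the first $t$ examples, on the last $m-t$, and on all $m$. Given which entries of the list fill the first $t$ places, $f_t$ is determined, $z_t$ is uniform among those entries, and $z_{t+1}$ is uniform among the others. Since $f_t$ is a convex combination of base classifiers,

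$$\begin{aligned}
\mathbf E\bigl[f_t(z_t)-f_t(z_{t+1})\bigr]&=\mathbf E\bigl[A(f_t)-B(f_t)\bigr]\\
&\le \mathbf E\max_{h\in\mathcal H}\bigl(A(h)-\mu(h)\bigr)+\mathbf E\max_{h\in\mathcal H}\bigl(\mu(h)-B(h)\bigr).
\end{aligned}$$

Call the last two terms $a$ and $b$. The base classifiers label the list in at most $\Pi$ ways, so Jensen's inequality and Equation (2) give $e^{\lambda a}\le\Pi e^{\lambda^2/(2t)}$ for all $\lambda>0$. Optimizing $\lambda$ yields $a\le\sqrt{2\ln\Pi/t}$, and likewise $b\le\sqrt{2\ln\Pi/(m-t)}$. The lemma follows by summing over $t$, because $\sum_{t<m}t^{-1/2}\le2\sqrt m$. ∎

### 2.2 From mistakes to generalization

**Proof:** (of Theorem 1) First fix $p$ and $\theta$, and take $\mathcal F=\{f\in\mathcal C:\mathbf P_{\mathcal D}[f(z)\le0]\ge p\}$, supposing it to be nonempty. Draw $S$ and shuffle it to obtain $z_1,\dots,z_m$. Since $M_m$ does not depend on the order, the two lemmas give

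$$\mathbf E[K\mid S]\le M_m+R/\theta.$$

Without the conditioning on $S$, the $z_t$ are independent draws from $\mathcal D$. Since $f_{t-1}\in\mathcal F$, a mistake on round $t$ has probability at least $p$ given $z_1,\dots,z_{t-1}$. So for $\lambda>0$, Jensen's inequality, followed by Hoeffding's lemma on each round, gives

$$\mathbf E\,e^{\lambda(pm-M_m-R/\theta)}\le\mathbf E\,e^{\lambda(pm-K)}\le e^{m\lambda^2/8}.$$

Let $\epsilon=\sqrt{\ln(m^2/\delta)/(2m)}$ and $\lambda=4\epsilon$. By Markov's inequality, except with probability $e^{-2m\epsilon^2}=\delta/m^2$,

$$pm\le M_m+R/\theta+\epsilon m. \tag{3}$$

Hence, with probability at least $1-\delta$, Equation (3) holds for all pairs $(p,\theta)=(i/m,\,R/j)$ with $i,j\in\{1,\dots,m\}$ and $\mathcal F$ nonempty.

Now take any $f\in\mathcal C$ and $\theta>0$, and let $i=\lfloor m\,\mathbf P_{\mathcal D}[f(z)\le0]\rfloor$ and $j=\lceil R/\theta\rceil$. If $i=0$ or $j>m$, then Equation (1) is trivial. Otherwise $f$ belongs to the set $\mathcal F$ for $p=i/m$, and $R/j\le\theta$. Equation (3) then gives

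$$i\le m\,\mathbf P_S[f(z)\le\theta]+j+\epsilon m.$$

Undoing the two roundings costs at most $2$, and dividing by $m$ gives Equation (1). ∎

### 2.3 Finite and infinite base classes

We now recover Theorems 1 and 2 of [17]. As is customary in such bounds, $\log m$, $\log|\mathcal H|$ and $\log(m/d)$ are read as being at least $1$.²

**Corollary 4** *Let $L=\log m\,\log|\mathcal H|$ if $\mathcal H$ is finite, or let $L=d\log^2(m/d)$ if $\mathcal H$ has VC-dimension $d$ with $m\ge d\ge1$. With probability at least $1-\delta$, for all $f\in\mathcal C$ and $\theta>0$,*

$$\mathbf P_{\mathcal D}[yf(x)\le 0]\le\mathbf P_S[yf(x)\le\theta]+O\!\left(\frac1{\sqrt m}\left(\frac{L}{\theta^2}+\log(1/\delta)\right)^{1/2}\right),$$

*where the implied constant is absolute.*

**Proof:** The claim is trivial for $\theta\ge1$. For $\theta<1$, Equation (1) gives it with $1+\ln\Pi+\ln m$ in place of $L$.

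If $\mathcal H$ is finite, then $\Pi\le|\mathcal H|$, so this sum is at most $3L$.

In the other case, Sauer's lemma [15] states that $\Pi\le(em/d)^d$. Also $1+\ln m\le d\ln(em/d)$, because the right side increases with $d$ on $[1,m]$. So the sum is at most $2d\ln(em/d)\le4L$. ∎

> ² When the arguments are at least $2$, this affects only the constant. Some such convention is needed for the statement to be true. If $\mathcal H$ consists of all labelings of $d$ equally likely points and $m=d$, then a classifier can have margin $1$ on all of $S$ and error near $1/e$.

### 2.4 Discussion of the bound

Theorem 1 keeps every feature of the original result. It covers all votes and all $\theta$ at once, it allows any fraction of small margins, and its $\log(1/\delta)$ term is not divided by $\theta^2$. It also saves a logarithmic factor: the coefficient of $1/\theta^2$ under the square root is of order $\log|\mathcal H|$ or $d\log(m/d)$.

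Savings of this kind are not new, and sharper bounds are known. Koltchinskii and Panchenko [9] have a Rademacher complexity in place of $R/m$, and $\log\log_2(2/\theta)$ in place of our additive $\ln m$. Høgsgaard and Larsen [7] give nearly optimal bounds for VC classes. Larsen and Schalburg [11] give tight bounds for finite classes. Høgsgaard [6] gives a short proof of a sharper bound for VC classes, in the case where no training margin is at most $\theta$. The contribution here is the proof.

## 3 Relation to Earlier Proofs

The table lists what each proof needs in addition to Hoeffding's lemma and Sauer's lemma, which all three use.

| Task | Random committees [17] | Rademacher averages [9, 14] | This paper |
|---|---|---|---|
| Exploit the margin | sample a committee and compare it with the vote, on both $S$ and $\mathcal D$ | Lipschitz surrogate loss and the contraction inequality | the two cases of Lemma 2 |
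| Pass from $S$ to $\mathcal D$ | a VC uniform convergence theorem, itself proved with a ghost sample (a union bound if $\mathcal H$ is finite) | bounded differences, then symmetrization with a ghost sample and random signs | a Chernoff bound on the number of mistakes |
| Reduce to $\mathcal H$ | count the committees and optimize their size | linearity and a finite maximum | linearity and a finite maximum, without replacement |
| Take a union bound over | committee sizes and thresholds | a grid of $\theta$ | a grid of $p$ and $\theta$ |

The Rademacher proof is brief if its three general theorems are quoted, but those theorems do most of the work. The contraction inequality, where the margin is used, is proved by an induction over the coordinates inside an expected supremum. Lemma 2 does that job with no probability, working directly with the two indicator functions in the theorem.

The other two theorems are needed there because the quantity being controlled is a supremum of deviations over all votes. Here the distribution $\mathcal D$ enters only through $K$, a sum of $m$ indicators, each with conditional mean at least $p$.

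The step we share with [9] is the one at the end of Lemma 3. A linear function on $\mathcal C$ is maximized on $\mathcal H$, and the expected maximum is then bounded by the usual exponential-moment calculation.

The PAC-Bayesian bound of Langford, Seeger and Megiddo [10] refines the original argument and retains its random committees.

## 4 Relation to On-line Learning

Several of our ingredients come from on-line learning. Comparing the leader before an example with the leader after it is the basis of Kalai and Vempala's analysis [8]. The martingale argument that connects mistakes with generalization error is due to Littlestone [12] and to Cesa-Bianchi, Conconi and Gentile [4].

The closest precedent we know for the overall plan is the work of Aden-Ali et al. [1]. They combine that martingale argument with a random permutation of the sample to turn leave-one-out bounds into high-probability bounds for a particular predictor. Bernasconi et al. [3] show that the VC-dimension governs on-line classification in random order.

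On-line algorithms have also been used purely as devices in proofs. Zhang [18] derives covering numbers for linear classes from mistake bounds, and Lugosi and Neu [13] derive generalization bounds from regret bounds.

What we have not seen elsewhere is the margin mistake bound for the leader given by Lemmas 2 and 3, and its use to prove a uniform bound. That mistake bound holds for an arbitrary subset $\mathcal F$ of $\mathcal C$, convex or not. This is what allows us to apply it to the set of bad votes, so that the performance of one rule says something about every vote.

## 5 Open Problems

We have treated two labels, which is the setting of the main theorems of [17]. An appendix of that paper extends them to $k$ labels at a cost logarithmic in $k$, and we do not reprove that extension. Lemma 2 holds for the multiclass margin as it stands, but Lemma 3 uses the linearity of the margin in $f$, which is lost. Can the gain still be bounded simply, with logarithmic dependence on $k$?

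A second question is whether a similar count of mistakes can give the faster rates of [6, 7, 11] when few training examples have small margin.

## A Measurability

Uniform convergence over an uncountable class always requires some measurability condition. One is implicit in [17] and explicit in [9]. This appendix shows that our tie-breaking rule adds no requirement of its own.

We assume only that the base classifiers are measurable and that, for each $n$ and each vector of $n$ signs, the set of $(x_1,\dots,x_n)$ on which some $h\in\mathcal H$ takes those signs is measurable. The second condition is automatic if $\mathcal H$ is finite or countable.

For a distribution $\mathcal Q$, let $V(\mathcal Q)$ be the set of training sets for which Equation (1), with $\mathcal Q$ in place of $\mathcal D$, fails for some $f$ and $\theta$. If $\mathcal Q$ has finite support, then every expectation in Section 2 is a finite sum, so $V(\mathcal Q)$ has probability at most $\delta$ under $\mathcal Q^m$.

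For general $\mathcal D$, draw $z_1,\dots,z_n$ independently, with $n>m^2$, and let $\mathcal Q_n$ be their empirical distribution. Let $E_n$ be the event that $S=(z_1,\dots,z_m)$ lies in $V(\mathcal Q_n)$. It is measurable by our assumption. A sample of size $m$ from $\mathcal Q_n$ uses distinct indices with probability at least $1-m^2/n$, so by symmetry

$$(1-m^2/n)\,\mathbf P[E_n]\le\delta.$$

If $S\in V(\mathcal D)$, fix an $f$ and a $\theta$ that violate Equation (1). The violation is a strict inequality, so the law of large numbers for this one $f$ gives $\mathbf P[E_n\mid S]\to1$. By Fatou's lemma, the measurable set of all $S$ with this limit has probability at most $\liminf_n\mathbf P[E_n]\le\delta$. This set contains $V(\mathcal D)$, as required. ∎
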